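Claude

*Autonomous unpublished manuscript*

UDC 518:62-50

MATHEMATICS

# ON THE APPROXIMATION OF A BILINEAR CONTROL PROBLEM THAT IS UNSTABLE AT EVERY DYADIC CONSTRAINT LEVEL

This note determines how badly the approximation and regularization procedures of B. M. Budak and E. M. Berkovich ([1]) can behave as the level of one inequality constraint varies. We construct a bilinear control problem with a box of controls, a linear terminal cost and the single phase constraint $x_1(t)\le\alpha$, whose optimal value jumps at every dyadic rational $\alpha\in(0,1)$. For its Euler approximations, the levels at which the optimal values converge with order $s\in[0,1]$ form a set of Hausdorff dimension $s$. Tikhonov regularization ([2]) of these approximations, with any parameters $\chi_n\to0$ independent of the level, fails on a residual set of levels, whose dimension we compute. These dimensions are the largest possible for first-order schemes applied to lower semicontinuous problems on a metrizable compact set.

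Convergence of difference approximations was studied in ([1,3,4]). First-order estimates under independence and coercivity conditions are proved in ([5]). In finite-dimensional polynomial programming, the Mangasarian–Fromovitz condition holds at all but finitely many levels ([6]). We know of no earlier control problem with polynomial or analytic data whose unstable levels are dense.

Our encoding of binary digits by a cubic goes back to Kupka ([7]). His mechanism was recently realized in endpoint maps ([8,9]). In ([9]), as below, a digit is a choice between an axis and one lobe of a graph, the graph there being that of a nonanalytic coefficient. Those papers concern critical values. Here the digits must determine a global minimum, and the lobes must be produced by the bilinear problem itself.

Let $E$ be a compact metrizable space, and let $I,G,\Omega$ be finite lower semicontinuous functionals on it. For a level $\alpha>\min G$ put
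$$I^*(\alpha)=\min\{I(u):G(u)\le\alpha\}.$$
The minimizers on which $\Omega$ takes its least value $\Omega^*(\alpha)$ are called normal solutions. The function $I^*$ is bounded, nonincreasing and right-continuous. Thus $\Delta$-stability in the sense of ([1]), with respect to raising and lowering the level, means continuity of $I^*$ at $\alpha$.

**Definition 1.** Sets $E_n$ with functionals $I_n,G_n,\Omega_n$ form a scheme of accuracy $\delta_n\to+0$ if the following conditions hold.

A.1. There are maps $P_n:E_n\to E$ with $I\circ P_n\le I_n+\delta_n$, $\ G\circ P_n\le G_n+\delta_n$, $\ \Omega\circ P_n\le\Omega_n$.

A.2. There are maps $Q_n:E\to E_n$ with $I_n\circ Q_n\le I+\delta_n$, $\ G_n\circ Q_n\le G+\delta_n$, $\ \Omega_n\circ Q_n\le\Omega$.

For large $n$, the values $I_n^*(\alpha)=\inf\{I_n:G_n\le\alpha\}$ then satisfy
$$I^*(\alpha+\delta_n)-\delta_n\le I_n^*(\alpha)\le I^*(\alpha-\delta_n)+\delta_n.\tag{1}$$

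**Definition 2.** A rule is a sequence $\chi_n\to+0$. A regularized sequence consists of elements $v_n$ that minimize $I_n+\chi_n\Omega_n$ on $\{G_n\le\alpha\}$ to within $o(\chi_n)$. The level $\alpha$ is regular for the rule if, for every such sequence, all limit points of $\{P_nv_n\}$ are normal solutions and $\Omega(P_nv_n)\to\Omega^*(\alpha)$. Otherwise it is exceptional.

We begin with the upper bound that the example will attain.

**Lemma 1.** *Suppose that, along some sequence of indices, $\delta_n=o(\chi_n)$ and there are $u_n\in E$ with*
$$G(u_n)\le\alpha-\delta_n,\qquad I(u_n)\le I^*(\alpha+\delta_n)+o(\chi_n),\qquad \Omega(u_n)\le c+o(1).$$
*Then, along these indices, $\Omega(P_nv_n)\le c+o(1)$ and every limit point of $\{P_nv_n\}$ is a minimizer at level $\alpha$.*

**Proof.** The element $Q_nu_n$ is admissible, so
$$I_n(v_n)+\chi_n\Omega_n(v_n)\le I^*(\alpha+\delta_n)+c\chi_n+o(\chi_n).$$
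The left inequality in (1) gives the bound for $\Omega$. Since $\Omega$ is bounded below, we also have $I(P_nv_n)\le I^*(\alpha)+o(1)$, while $G(P_nv_n)\le\alpha+\delta_n$. Lower semicontinuity finishes the proof. ∎

If the lemma applies to the whole sequence for every rational $c>\Omega^*(\alpha)$, then $\alpha$ is regular, by compactness and lower semicontinuity of $\Omega$.

**Theorem 1.** *For each $s\in(0,1]$ there is a set $N_s$ of zero $s$-dimensional Hausdorff measure, independent of the scheme, with the following property. If $\alpha\notin N_s$ and A.1, A.2 hold, then $I_n^*(\alpha)-I^*(\alpha)=O(\delta_n^s)$, and $\alpha$ is regular for every rule with $\delta_n^s/\chi_n\to0$.*

**Proof.** The assertion about values follows from the classical density estimate for monotone functions ([10]), which we recall. Let $V$ be the total variation of $I^*$. Put into $N_s$ all levels at which the relation
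$$I^*(\alpha-\rho)-I^*(\alpha+\rho)=O(\rho^s),\qquad\rho\to+0,\tag{2}$$
fails. For any $C$, the Vitali lemma gives disjoint intervals of arbitrarily small radii $\rho_i$, on which $I^*$ drops by more than $C\rho_i^s$, and whose fivefold enlargements cover these levels. Since $\sum\rho_i^s\le V/C$, this set is null. Outside it, apply (1).

Regularization also requires control of $\Omega^*$, which need not be continuous. For rational $c$ let $\Gamma_c=\{\alpha:\Omega^*(\alpha)<c\}$, and let $(\alpha_i',\alpha_i'')$ be the bounded intervals complementary to its closure. Each $\alpha_i'$ belongs to $\Gamma_c$ or is a limit of its points from the left. Hence the nonnegative numbers
$$m_i=\inf\{I^*(\gamma):\gamma\in\Gamma_c,\ \gamma\le\alpha_i'\}-I^*(\alpha_i'')$$
do not exceed $I^*(\alpha_i'-0)-I^*(\alpha_i'')$, and $\sum m_i\le2V$. For each nonempty $\Gamma_c$, add to $N_s$ the point $\inf\Gamma_c$, the points $\alpha_i''$, and all points lying in infinitely many of the intervals $[\alpha_i'',\alpha_i''+m_i^{1/s}]$. The set $N_s$ remains null.

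Let $\alpha\notin N_s$, let $c>\Omega^*(\alpha)$, and let $n$ be large. If $\alpha-2\delta_n$ lies in the closure of $\Gamma_c$, choose $\gamma_n\in\Gamma_c\cap[\alpha-3\delta_n,\alpha-\delta_n]$.

Otherwise $\alpha_i'<\alpha-2\delta_n<\alpha_i''<\alpha$ for some $i$. For large $n$, this $i$ is none of the finitely many indices with $\alpha\in[\alpha_i'',\alpha_i''+m_i^{1/s}]$. Thus $m_i<(2\delta_n)^s$, and we can choose $\gamma_n\in\Gamma_c$, $\gamma_n\le\alpha_i'$, with $I^*(\gamma_n)\le I^*(\alpha-2\delta_n)+(2\delta_n)^s$.

In both cases (2) gives $I^*(\gamma_n)\le I^*(\alpha+\delta_n)+O(\delta_n^s)$. Apply Lemma 1 to normal solutions at the levels $\gamma_n$. ∎

We turn to bilinear problems
$$\dot x=\Big(A_0+\sum_{j\ge1}u_jA_j\Big)x,\qquad x(0)=x^0,\qquad u(t)\in U,\qquad0\le t\le T,\tag{3}$$
$$I(u)=x_2(T),\qquad G(u)=\max_tx_1(t),\qquad\Omega(u)=\int_0^T|u|^2dt.$$
The matrices are real and constant, and $U$ is a product of compact intervals. The set $E$ of measurable controls carries the weak topology of $L^2$. It is compact and metrizable, and $I,G$ are continuous on it.

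Euler's scheme with step $h=T/n$ uses step controls and imposes the constraint at the nodes $t_i=ih$. Let $P_n$ be the inclusion, let $Q_n$ be averaging over cells, and let $\Omega_n=\Omega\circ P_n$. An exact step differs by $O(h^2)$ from the Euler step with the averaged control. So the errors at the nodes are uniformly $O(h)$, and A.1, A.2 hold with accuracy $O(1/n)$.

The construction has three parts. First we encode digits using nonpolynomial coefficients. Then we make inequality constraints generate these coefficients. Finally we merge all the constraints into one. Below, $C$ denotes positive constants independent of the controls and the level.

For $0\le\tau\le1$ put
$$a(\tau)=\tau^6\sin(\omega\ln\tau),\qquad b(\tau)=\tau^6(1-\ln\tau),\qquad\omega=51\pi/\ln2,$$
with $a(0)=b(0)=0$. Fix $K\ge5$ bounding $|a'|$ and $|(a+b)^{(5)}|$. The function $a$ vanishes at the ends of the intervals $B_k=[2^{-k/51},2^{-(k-1)/51}]$, $k\ge1$. On each of them $|a|$ is unimodal, since $\ln|a|$ is concave in $\ln\tau$.

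Choose $\kappa$ with $\kappa\int_0^1\tau^{14}a^6d\tau=1$. By scaling, $\kappa\int_{B_k}\tau^{14}a^6d\tau=2^{-k}$. Put
$$w_k=\kappa\int_{B_k}\frac{\tau^{14}a^6}{1-\ln\tau}\,d\tau\le2^{-k},\qquad J_k=w_k-\sum_{j>k}w_j.$$
For a sequence $\varepsilon$ of zeros and ones write
$$Z(\varepsilon)=\sum_k\varepsilon_k2^{-k},\qquad W(\varepsilon)=\sum_k\varepsilon_kw_k.$$
Let $\varepsilon(\alpha)$ be the binary expansion of $\alpha\in(0,1)$, terminating when $\alpha$ is dyadic.

**Lemma 2.** *We have $C^{-1}2^{-k}k^{-2}\le J_k\le C2^{-k}k^{-2}$. The maximum of $W(\varepsilon)$ subject to $Z(\varepsilon)\le\alpha$ is attained only at $\varepsilon(\alpha)$, and equals*
$$S(\alpha)=\sum_{k\ge1}J_k\cdot\#\{j\text{ odd}:\ 0<j2^{-k}\le\alpha\}.$$

**Proof.** The number $m_k=2^kw_k$ is the mean of $\big(1-\ln\tau+(k-1)(\ln2)/51\big)^{-1}$ with respect to a fixed probability measure on $B_1$. Hence $m_k\to0$, and $m_k-m_{k+1}$ lies between two positive multiples of $k^{-2}$. The bounds follow from $J_k=\sum_{j>k}2^{-j}(m_k-m_j)$.

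Since all $J_k>0$, the function $W$ is strictly increasing in the lexicographic order. In that order, $\varepsilon(\alpha)$ is the greatest sequence with $Z(\varepsilon)\le\alpha$.

Finally, put $\bar w_k=\sum_{j>k}w_j$. Then $J_k=\bar w_{k-1}-2\bar w_k$ and $2^k\bar w_k\to0$, whence $w_i=J_i+\sum_{k>i}2^{k-1-i}J_k$. The coefficient of $J_k$ in $W(\varepsilon(\alpha))$ is therefore $\varepsilon_k(\alpha)+\sum_{i<k}2^{k-1-i}\varepsilon_i(\alpha)$. This is the stated number of odd $j$. ∎

Introduce the following polynomials in $\tau,a,b,\xi,r$:
$$F=\kappa a^3(3a\xi^2-2\xi^3),\qquad R=\tau^6r(2\tau^7-rb),\qquad\Pi=\xi^2(\xi-a)^2+(rb-\tau^7)^2.$$
Integrals without limits are taken over $0\le\tau\le1$.

**Lemma 3.** *For any $K$-Lipschitz functions $\xi(\tau),r(\tau)$ vanishing at $0$, there is a sequence $\varepsilon$ such that*
$$\Big|\int\tau^{14}F-Z(\varepsilon)\Big|+\Big|\int RF-W(\varepsilon)\Big|\le C\int\Pi.$$

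**Proof.** All the functions involved are uniformly bounded. Let $e(\tau)=1$ where $|\xi-a|<|\xi|$, that is, where $a(2\xi-a)>0$. Let $e(\tau)=0$ elsewhere.

If $e=0$, then $|a|\le2|\xi-a|$ and $F=\kappa a^3\xi^2(3a-2\xi)$. If $e=1$, then $|a|\le2|\xi|$ and $F-\kappa a^6=-\kappa a^3(\xi-a)^2(a+2\xi)$. In both cases $|F-\kappa ea^6|\le C\Pi$.

Let $\varepsilon_k$ be the value of $e$ at the maximum point of $|a|$ on $B_k$. Let $\rho_k\le1$ be the largest value of $|a|$ at points of $B_k$ where $\xi=a/2$, with $\rho_k=0$ if there are none. On the interval $\{\tau\in B_k:|a|>\rho_k\}$ we have $e=\varepsilon_k$. Hence
$$\int_{B_k}|e-\varepsilon_k|a^6\le\rho_k^6.$$
If $\rho_k>0$, take a point where it is attained. Its neighbourhood of radius $\rho_k/(8K)$ lies in $B_k$, and there both $|\xi|$ and $|\xi-a|$ are at least $\rho_k/4$. Thus $\rho_k^6\le\rho_k^5\le C\int_{B_k}\Pi$, and consequently
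$$\sum_k\int_{B_k}|F-\kappa\varepsilon_ka^6|\le C\int\Pi.$$
It remains to observe that
$$R=\frac{\tau^{14}-(rb-\tau^7)^2}{1-\ln\tau}$$
differs from $\tau^{14}/(1-\ln\tau)$ by at most $\Pi$. ∎

We now eliminate the coefficients $a,b$. Let $D=\tau\,d/d\tau$. For a function $y$ with $K$-Lipschitz fourth derivative and $y(0)=\dots=y^{(4)}(0)=0$, put
$$\hat a=-\omega^{-2}(D-6)^2y,\qquad\hat b=y-\hat a,\qquad d=\big((D-6)^2+\omega^2\big)(D-6)^2y.$$
These are polynomials in $\tau,y,\dots,y^{(4)}$. For $y=a+b$ they equal $a$, $b$ and $0$. Let $\hat F,\hat R,\hat\Pi$ be obtained by substituting $\hat a,\hat b$ for $a,b$.

The vector $Y$ with components $Y_i=D^i(y-a-b)$, $0\le i\le3$, satisfies $DY=HY+d\,\mathbf e$. Here $\mathbf e$ is the last basis vector, and the constant matrix $H$ has eigenvalues $6,6,6\pm i\omega$. Therefore
$$Y(\tau)=\tau^HY(1)-\int_\tau^1(\tau/\tau')^H\,\mathbf e\,\frac{d(\tau')}{\tau'}\,d\tau'.$$
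The matrices $\rho^H$, $0<\rho\le1$, are bounded. By Fubini's theorem,
$$\int|Y|\le C\mathcal E,\qquad\text{where}\quad\mathcal E=\max_i|Y_i(1)|+\int|d|.$$
The differences $\hat a-a$ and $\hat b-b$ are fixed linear functions of $Y$. So the substitution changes each integral in Lemma 3 by at most $C\mathcal E$. Hence there is a constant $M$ such that, with $\varepsilon$ from that lemma,
$$\Big|\int\tau^{14}\hat F-Z(\varepsilon)\Big|+\Big|\int\hat R\hat F-W(\varepsilon)\Big|+\int\Pi+\mathcal E\le M\Big(\int\hat\Pi+\mathcal E\Big).\tag{4}$$

Put
$$Z_1=\int(\tau^{14}\hat F+M\hat\Pi-Md),\qquad Z_2=\int(-\hat R\hat F+M\hat\Pi-Md).$$
The auxiliary problem is to minimize $Z_2-z$ over $y,\xi,r$ as above and numbers $|z|\le K$, subject to
$$z+6Md(\tau)\le\alpha\quad(0\le\tau\le1),\qquad z\pm6MY_i(1)\le\alpha\quad(0\le i\le3),\qquad2Z_1-z\le\alpha.\tag{5}$$

**Lemma 4.** *For $0<\alpha<1$ the auxiliary problem has the value $-\alpha-S(\alpha)$. Its only solution is*
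$$z=\alpha,\qquad y=a+b,\qquad r=\tau/(1-\ln\tau),\qquad\xi=\varepsilon_k(\alpha)\,a\ \text{ on }B_k.$$

**Proof.** The indicated functions satisfy the Lipschitz bounds, turn (5) into equalities and give the stated value.

For any admissible point, $\sigma=\alpha-z\ge0$. From (5) we get $M|Y_i(1)|\le\sigma/6$ and $M|d|\le\sigma/3-Md$. Thus $M\mathcal E\le\sigma/2-M\int d$, and (4) gives
$$Z_1\ge Z(\varepsilon)-\sigma/2,\qquad Z_2\ge-W(\varepsilon)+\int\Pi+\mathcal E-\sigma/2.$$
The last constraint reads $Z_1\le\alpha-\sigma/2$. Hence $Z(\varepsilon)\le\alpha$, and by Lemma 2
$$Z_2-z\ge-\alpha-S(\alpha)+\sigma/2+\int\Pi+\mathcal E.$$
At a solution, therefore, $\sigma=\mathcal E=0$ and $\Pi\equiv0$. This determines $z,y,r$, and by continuity $\xi=\varepsilon_k'a$ on $B_k$ for some digits $\varepsilon'$. Then $Z(\varepsilon')\le\alpha$ and $W(\varepsilon')=S(\alpha)$, so $\varepsilon'=\varepsilon(\alpha)$. ∎

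**Theorem 2.** *There is a problem (3) with strictly upper triangular matrices for which*
$$I^*(\alpha)=-\alpha-S(\alpha),\qquad0<\alpha<1.$$
*In particular, it fails to be $\Delta$-stable at exactly the dyadic levels of this interval. At each level in $(0,1)$ its normal solution $u^*(\alpha)$ is unique, and the map $\alpha\mapsto u^*(\alpha)$ is continuous in $L^2$ at every nondyadic level.*

**Proof.** Let $X$ consist of $z,\tau,y,\dots,y^{(4)},\xi,r$ and the running integrals defining $Z_1,Z_2$. Then $dX/d\tau=f(X,u)$, where $f$ is polynomial and affine in the controls $u_1=y^{(5)}$, $u_2=\xi'$, $u_3=r'$. The constraints (5) have the form $g_1(X(\tau))\le\alpha$ for all $\tau$ and $g_j(X(1))\le\alpha$ for $2\le j\le10$, with polynomials $g_j$.

*Reduction to one constraint.* Let $\theta$ be the continuous function equal to $0$ for $t\le0$ and to $1$ for $t\ge1$, with $\theta'$ proportional to $t^{12}(1-t)^{12}$ in between. Let $\mathbf e_z$ be the basis vector of the coordinate $z$. Take $T=11$ and $|u_1|,\dots,|u_4|\le K$, and consider
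$$\dot X=\theta'(t)u_4\mathbf e_z+\theta'(t-1)f(X,u),\qquad X(0)=0,$$
$$g(t,X)=g_1+\sum_{j=2}^{10}\theta(t-j)(g_j-g_{j-1}).\tag{6}$$
On $[0,1]$ only $z$ moves, and $g=z$. On $[1,2]$ the auxiliary system runs with $\tau=\theta(t-1)$, and $g=g_1$. On $[j,j+1]$, $j\ge2$, the state is constant and $g$ passes monotonically from $g_{j-1}$ to $g_j$. So $g\le\alpha$ on $[0,T]$ is equivalent to (5) together with $z(t)\le\alpha$ on $[0,1]$.

By Lemma 4, the minimum of $Z_2(T)-z(T)$ is $-\alpha-S(\alpha)$. Optimality determines $u_1,u_2,u_3$ on $[1,2]$ and requires $\int_0^1\theta'u_4\,dt=\alpha$. Hence the normal solution is unique. Its components $u_1,u_2,u_3$ vanish outside $[1,2]$, and $u_4=\alpha\theta'/\|\theta'\|_{L^2}^2$. This $u_4$ is admissible because $0\le\theta'<5$ and $\|\theta'\|_{L^2}\ge1$. By the symmetry of $\theta'$, along the normal solution
$$g\le\alpha/2\qquad\text{for }0\le t\le1/2.\tag{7}$$
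Each digit $\varepsilon_k(\alpha)$ is locally constant at nondyadic levels, so dominated convergence gives the asserted continuity.

*Reduction to polynomial data.* The right-hand side and the constraint in (6) are polynomials in $t,X,u$ and the functions $(t-j)_+^{12}$, $0\le j\le11$. Introduce new states $\zeta_j$, with $\zeta_j(0)=-j^{3/2}$, whose derivatives are new controls in $[0,K]$. Put
$$\Lambda=\sum_j\big(\zeta_j^4-(t-j)^6\big)^2,\qquad L(t)=\int_0^t\Lambda\,dt,\qquad\Phi(t,\zeta)=\tfrac12t^{12}+\tfrac14t^3\zeta^2(3t^6-\zeta^4).$$
Exactly one choice of the new controls gives $\Lambda\equiv0$, namely the one with $\zeta_j=\operatorname{sign}(t-j)|t-j|^{3/2}$. Moreover,
$$|\Phi(t,\zeta)-t_+^{12}|=\tfrac14|t|^3(\zeta^2-|t|^3)^2(\zeta^2+2|t|^3)\le(\zeta^4-t^6)^2.$$

Replace each $(t-j)_+^{12}$ in (6) by $\Phi(t-j,\zeta_j)$, and mark the resulting quantities with a tilde. Regard $t$ and $L$ as states. The new system is polynomial, affine in the controls, and triangular: in a suitable order, each right-hand side contains only controls and earlier states. Its trajectories are therefore uniformly bounded. For the same controls $u_1,\dots,u_4$, Gronwall's inequality gives
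$$|\tilde X(t)-X(t)|\le CL(t),\qquad|\tilde g(t)-g(t)|\le C\big(\Lambda(t)+L(t)\big).$$
Put
$$x_1=\tilde g+M_1(\Lambda+L),\qquad x_2=\tilde Z_2-\tilde z+M_1L.$$
For large $M_1$ we have $x_1\ge g$ and $x_2\ge Z_2-z+L$, with equalities when $\Lambda\equiv0$. So the problem of minimizing $x_2(T)$ subject to $x_1\le\alpha$ has the same value as before. Its optimal controls are the previous ones, supplemented by the unique controls giving $\Lambda\equiv0$.

*Reduction to bilinear form.* We use the standard monomial embedding (see ([11])). Give the states, in order, positive integer weights exceeding the weighted degrees of their right-hand sides, the controls having weight zero. The derivative of a monomial is then a combination of monomials of smaller degree, with coefficients affine in the controls.

Take as coordinates $x_1$, $x_2$ and, in order of decreasing degree, all monomials up to the larger of the degrees of $x_1,x_2$, including the constant $1$. This gives (3) with strictly upper triangular matrices. Neither $x_1$ nor $x_2$ occurs on a right-hand side. ∎

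As in ([1]), we allow the discrete constraint to be expanded. Thus for Euler's scheme we take $G_n=\max_ix_{1,i}-\beta_n$, where $0\le\beta_n=O(1/n)$ does not depend on the level. The accuracy is still $O(1/n)$.

**Definition 3.** The order of convergence at level $\alpha$ is
$$\varliminf_{n\to\infty}\frac{-\ln|I_n^*(\alpha)-I^*(\alpha)|}{\ln n}.$$

**Theorem 3.** *The problem in Theorem 2 can be chosen so that its Euler scheme, with any such $\beta_n$, has the following properties on every open subinterval of $(0,1)$.*

*1) For every rule $\{\chi_n\}$, the exceptional levels have Hausdorff dimension*
$$s(\chi)=\min\Big\{1,\ \varlimsup_{n\to\infty}\frac{\ln(1/\chi_n)}{\ln n}\Big\}.$$
*They contain a dense $G_\delta$ set of this dimension on which $\varlimsup|I_n^*(\alpha)-I^*(\alpha)|/\chi_n=\infty$ and every regularized sequence has a weak limit point different from $u^*(\alpha)$.*

*2) For each $s\in[0,1]$, the levels with order of convergence $s$ have Hausdorff dimension $s$. The order is zero on a residual set.*

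*3) If $n\chi_n\to\infty$, then at each nondyadic level every regularized sequence has a subsequence converging to $u^*(\alpha)$ in $L^2$.*

**Proof.** For the system just constructed, choose $C_0>0$ so that $\delta_n=C_0h$ is an accuracy of the unexpanded Euler scheme and also bounds its errors in $x_1$ at the nodes. Add two controls $p\in[-1,1]$, $q\in[0,1]$ and two states with
$$\dot\lambda=p,\qquad\dot\nu=2p\lambda,\qquad\lambda(0)=\nu(0)=0.$$
Add the term $50C_0q\nu$ to the equation for $x_1$. The system remains bilinear and strictly triangular.

Since $\nu=\lambda^2\ge0$, the new term can only increase $x_1$. Hence $I^*$ is unchanged, and the normal solution is the old one with $p=q=0$. In Euler's scheme, however,
$$\nu_i=\lambda_i^2-h^2\sum_{l<i}p_l^2\ge-hT.$$

Fix $\alpha\in(0,1)$, let $n$ be large, and write $\gamma=\alpha+\beta_n$ and $\delta=\delta_n$. If $h\sum q_l\le1/(50T)$, the new term lowers $x_{1,i}$ by at most $\delta$. By (1) for the old system, every admissible discrete control with this property satisfies
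$$I_n\ge I^*(\gamma+2\delta)-\delta=-\gamma-3\delta-S(\gamma+2\delta).\tag{8}$$

On the other hand, take $p_l=(-1)^l$ and $q_l=1$. Then $\nu_l\le\min\{0,(1-l)h^2\}$, so the new term never raises $x_{1,i}$. At nodes $t_i\ge1/2$ it lowers $x_{1,i}$ by at least $25\delta\,t_i(t_i-3h)\ge5\delta$. Take the other controls from $Q_nu^*(\gamma+4\delta)$. We obtain $x_{1,i}\le\gamma$ for $t_i\ge1/2$. At earlier nodes, (7) gives $x_{1,i}\le\gamma/2+3\delta\le\gamma$. This control is therefore admissible, and for it
$$I_n\le I^*(\gamma+4\delta)+\delta=-\gamma-3\delta-S(\gamma+4\delta).\tag{9}$$
The right sides of (8) and (9) differ by $\Theta_n(\alpha)=S(\gamma+4\delta)-S(\gamma+2\delta)$. Also, by (9),
$$I^*(\alpha)-I_n^*(\alpha)\ge\Theta_n(\alpha).\tag{10}$$

*Proof of 1).* For large $n$ let $k_n$ be the largest integer with $2^{-k_n}k_n^{-3}\ge\max\{\chi_n,\delta_n\}$, and put $\ell_n=2^{-k_n}$. Then
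$$k_n\to\infty,\qquad\ell_n/\delta_n\to\infty,\qquad\varlimsup\frac{\ln\ell_n}{\ln\delta_n}=s(\chi).$$
Let $O_n$ be the set of levels for which $(\alpha+\beta_n+2\delta_n,\ \alpha+\beta_n+4\delta_n)$ contains a multiple of $\ell_n$. It consists of open intervals of length $2\delta_n$, repeated with period $\ell_n$. The set $O$ of levels in $(0,1)$ belonging to infinitely many $O_n$ is thus a dense $G_\delta$.

For $\alpha\in O$, Lemma 2 gives, for infinitely many $n$,
$$\Theta_n(\alpha)\ge\min_{k\le k_n}J_k\ge C^{-1}k_n\chi_n.$$
With (10), this proves the assertion about values. Since $\Omega_n$ is uniformly bounded, a regularized sequence satisfies (9) up to $O(\chi_n)$. For large $n$ among these indices it therefore violates (8), so its component $q$ has integral greater than $1/(50T)$. No weak limit point of this subsequence equals $u^*(\alpha)$.

Theorem 1, applied with any exponent in $(s(\chi),1]$, shows that the dimension of the exceptional set is at most $s(\chi)$. For the opposite bound let $s=s(\chi)>0$. We use the usual Cantor construction of metric Diophantine approximation; for its use with dense jumps, compare ([12]).

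Start from a closed subinterval of $(0,1)$, of length $\delta_0$. Pass to a subsequence, indexed by $j\ge1$, along which
$$\ln\ell_j/\ln\delta_j\to s,\qquad2\delta_j<\ell_j\le\delta_{j-1}/4,\qquad\ell_j^{1/j}\le\delta_{j-1}/2.$$
In each interval of $O_j$ take the closed middle half, of length $\delta_j$. Retain those halves that lie in an interval retained at the previous step. Every previous interval contains at least $\delta_{j-1}/(2\ell_j)$ of them. Dividing mass equally at each step defines a probability measure $\mu$ carried by $O$.

The largest mass $\mu_j$ of an interval of step $j$ satisfies
$$\mu_j\le2\ell_j\mu_{j-1}/\delta_{j-1}\le\ell_j^{1-1/j}.$$
Given $0<s'<s$, we thus have $\mu_j\le\delta_j^{s'}$ for large $j$. An interval of small length $\rho\in[\delta_j,\delta_{j-1})$ meets at most $\rho/\ell_j+2$ intervals of step $j$. If $\rho\le\ell_j$, its mass is at most $3\rho^{s'}$. Otherwise its mass is at most $6\rho\,\delta_{j-1}^{s'-1}\le6\rho^{s'}$. Hence $\mu$ vanishes on every set of dimension less than $s$, which proves 1).

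*Proof of 2).* For $s>0$ take $\chi_n=n^{-s}$. The order is then at most $s$ on $O$. The levels of smaller order lie in the sets $N_{s'}$ with rational $s'<s$, which are $\mu$-null. So the levels of order exactly $s$ have dimension at least $s$.

Conversely, for any $s\in[0,1)$ the levels of order $s$ lie in every $N_{s'}$ with $s<s'\le1$, so their dimension is at most $s$. The choice $\chi_n=1/\ln(n+1)$ gives order zero on a residual set.

*Proof of 3).* Let $\delta_n'=C'/n$ be an accuracy of the full scheme. A nondyadic $\alpha$ has $\varepsilon_{k+1}(\alpha)\ne\varepsilon_{k+2}(\alpha)$ for infinitely many $k$. For such $k$, its distance from the multiples of $2^{-k}$ is at least $2^{-k-2}$. Take the first $n$ with $\delta_n'<2^{-k-2}$. The levels $\alpha\pm\delta_n'$ have the same first $k$ digits, so
$$I^*(\alpha-\delta_n')-I^*(\alpha+\delta_n')\le2\delta_n'+2^{-k}=O(1/n)=o(\chi_n).$$
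By Theorem 2, Lemma 1 applies along these indices with $u_n=u^*(\alpha-\delta_n')$ and $c=\Omega^*(\alpha)$. Uniqueness of the normal solution gives weak convergence to $u^*(\alpha)$, and the bound on $\Omega$ makes the convergence strong. ∎

**Remark 1.** At each nondyadic level the example is $\Delta$-stable, and its unique normal solution is a strong limit of strictly admissible controls. This is the situation of Remark 2 in ([1]), where convergence of a subsequence is asserted. Theorem 3 shows that, for a rule fixed in advance, that assertion cannot be extended to the whole sequence. Nor can condition A.10 in Theorems 3 and 4 of ([1]) be replaced by a relation between $\chi_n$ and the mesh size alone. Rules depending on the level are not excluded: by Lemma 1, at a given nondyadic level any sufficiently slowly decreasing rule succeeds.

**Remark 2.** The divergence of regularized controls is proved here only for Euler's scheme. The slow convergence of values is more general. Apply any scheme of accuracy $\delta_n$ to the example at an expanded level $\alpha+\beta_n$ with $\beta_n\ge2\delta_n$. By (1), its error is at least $S(\alpha+\delta_n)-S(\alpha)$. For any prescribed sequence tending to zero, the argument for 1) shows that this error is not bounded by a multiple of that sequence on a residual set of levels, however fast $\delta_n$ decreases.

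**Remark 3.** A linear system cannot replace the bilinear one. For a linear system $I,G,\Omega$ are convex, so $I^*$ is locally Lipschitz on $\alpha>\min G$, and (1) gives an error $O(\delta_n)$. Lemma 1 applies to $u_n=(1-C\delta_n)u^*+C\delta_n\bar u$, where $G(\bar u)<\alpha$. Thus every such level is regular as soon as $\delta_n/\chi_n\to0$.

The example has a very large state dimension and real coefficients. We have not tried to minimize the dimension, and we do not claim that its properties survive perturbation of the matrices.

CITED LITERATURE

[1] B. M. Budak, E. M. Berkovich, On the approximation of extremal problems, DAN (1970).
[2] A. N. Tikhonov, Zhurn. vychislit. matem. i matem. fiz., **6**, No. 4 (1966).
[3] B. M. Budak, E. M. Berkovich, E. N. Solov'eva, Zhurn. vychislit. matem. i matem. fiz., **9**, No. 3 (1969).
[4] B. Sh. Mordukhovich, J. Appl. Math. Mech., **42**, No. 3 (1978).
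[5] A. L. Dontchev, W. W. Hager, Math. Comp., **70**, No. 233 (2001).
[6] J. Bolte, A. Hochart, E. Pauwels, SIAM J. Optim., **28** (2018); arXiv:1705.08219.
[7] I. Kupka, Proc. Amer. Math. Soc., **16** (1965).
[8] A. Lerario, L. Rizzi, D. Tiberio, arXiv:2609.05991 (2026).
[9] B. Wang, I. Zelenko, arXiv:2610.24080 (2026).
[10] C. A. Rogers, S. J. Taylor, Mathematika, **8** (1961).
[11] A. J. Krener, SIAM J. Control, **13**, No. 4 (1975).
[12] S. Jaffard, J. Fourier Anal. Appl., **3**, No. 1 (1997).
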